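\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\BR}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LN}{\mathrm{LN}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\begin{document}

\title{A Sharp Upper Frontier for Mean-Variance Portfolio Selection with Random Coefficients and Constraints on Wealth and Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Xu showed that, with deterministic coefficients, the mean-variance frontier under bankruptcy prohibition and convex cone constraints can be computed from the law of one pricing kernel. We determine how much this law says in a Brownian market with a deterministic interest rate and bounded random coefficients. The Li--Xu formula is then a lower bound. We give a semi-analytical upper bound in terms of the same law and prove that it is sharp: it is approached by one-stock markets with no-shorting whose kernel laws converge to the given law, and equal it when it is lognormal. The upper bound is infinite beyond an explicit critical target. In particular, every Black--Scholes market with a positive risk premium has a sequence of companions with exactly its frontier under either constraint alone, while their minimal variance under both constraints tends to infinity at every target at least $25\%$ above the riskless terminal wealth. Each companion has bounded drift, but the bound is not uniform along the sequence.\\[12pt]
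\noindent\textit{Keywords:} mean-variance portfolio selection, bankruptcy prohibition, convex cone constraints, random coefficients, efficient frontier, Skorokhod embedding
\end{abstract}

\section{Introduction}
\noindent
The continuous-time Markowitz problem is well understood when the investor faces one restriction at a time. Bielecki, Jin, Pliska and Zhou \cite{BJPZ} solved it under bankruptcy prohibition in a complete market. Li, Zhou and Lim \cite{LZL} solved it under no-shorting. Cone constraints were then treated for random coefficients by Hu and Zhou \cite{HZ}, for semimartingale prices by Czichowsky and Schweizer \cite{CS}, and for regime switching by Hu, Shi and Xu \cite{HSX}.

Li and Xu \cite{LX} imposed both restrictions. For deterministic coefficients their answer is simple: take the pricing kernel $\phi$ of the problem with cone constraints alone, and insert it into the formulas of \cite{BJPZ}. The resulting frontier $\widehat V$ depends only on the law of $\phi$. They left the case of random coefficients open. In that case convex duality, as in Cvitani\'c and Karatzas \cite{CK} and, for quadratic loss with a wealth floor, Heunis \cite{Heunis}, describes the optimum through a multiplier which depends on the target and is not explicit. Mostovyi, S\^{\i}rbu and Zariphopoulou \cite{MSZ} studied the special incomplete markets in which one kernel serves all investors. We know of no result that identifies how far the true frontier $V$ can be from $\widehat V$ for a given law of $\phi$.

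This paper answers that question for Brownian markets with a deterministic interest rate and bounded random coefficients. From the law of $\phi$ we compute a second frontier $\overline V$, and we prove the following.
\begin{itemize}
\item In every such market, $\widehat V\leqslant V\leqslant\overline V$. The upper bound comes from an explicit mixture of stop-loss policies (Theorem \ref{thm:upper}).
\item The upper bound is sharp for every law. It is approached, at all targets at once, by one-stock markets with no-shorting in which that constraint is costless on its own. Their kernel laws converge to the prescribed law. The lognormal laws, which are the ones occurring in \cite{LX}, are matched exactly (Theorem \ref{thm:sharp}).
\item The frontier $\overline V$ is finite below an explicit target $d^*$ and infinite above it. For a lognormal kernel, $\overline V>\widehat V$ at every risky target, and $d^*$ is less than $5/4$ of the riskless terminal wealth, whatever the Sharpe ratio (Propositions \ref{prop:critical} and \ref{prop:LN}).
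\end{itemize}
Thus, beyond $d^*$, knowing both singly constrained frontiers and the law of the kernel gives no finite bound on the variance under the mixed restriction. We stress that the drift is bounded in each of our markets, but not uniformly over the class.

Our tools come from Skorokhod embedding. After a change of num\'eraire, the stop-loss mixtures are Az\'ema--Yor martingales \cite{AY}. The staircase walks of Section \ref{sec:sharp} are discrete relatives of the embeddings of Perkins \cite{Perkins} and of Hobson and Pedersen \cite{HP}. The closest result on that side is due to Hobson and Klimmek \cite{HK}, who showed that the Perkins embedding maximizes the expected integral of a given increasing function of the running maximum. This corresponds to the worst case for one \emph{fixed} stop-loss mixture. We need a market that defeats \emph{all} policies. For this we convexify the Perkins-type bound, decompose the law into staircases, and build a dual certificate, which is a bi-martingale in the sense of Aumann and Hart \cite{AH}.

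Section 2 sets up the problem. Section 3 derives the upper frontier, and Section 4 constructs the extremal markets. Section 5 treats large targets and lognormal kernels. Section 6 revisits the numerical example of \cite{LX}, and Section 7 concludes.

\section{Problem Formulation and Preliminaries}
\subsection{Notation}
\noindent
We write $N$ for the standard normal distribution function, $\delta_s$ for the unit mass at $s$, and $\preceq$ for the convex order. Let $\mathcal L$ be the set of probability measures on $(0,\infty)$ with mean one and finite, nonzero variance. Convergence in $\mathcal L$ means weak convergence together with convergence of second moments. For $K>0$, $\LN_K\in\mathcal L$ is the law of $e^{\sqrt K\xi-K/2}$ with $\xi$ standard normal.

\subsection{Problem Formulation}
\noindent
Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$ under $\BP$, with augmented filtration $\{\F_t\}$. The interest rate is deterministic. We measure wealth in time-$T$ money, so the rate is zero and $x_0>0$ is the riskless terminal wealth. A \emph{market} consists of progressively measurable processes $B$, $\sigma$ and $C$. The excess return vector $B$ and the $m\times m$ volatility matrix $\sigma$ are bounded, and $\sigma\sigma'$ is uniformly positive definite. The matrix $C$ defines the cone of portfolios
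\[
\mathcal C=\{\pi\in L^2_{\F}(0,T;\mathbb R^m):\ C(t)'\pi(t)\geqslant0\ \text{ a.e.}\}.
\]
The wealth is $X=x_0+G^\pi$, where $G^\pi(t)=\int_0^t\pi'(B\,ds+\sigma\,dW)$. A portfolio is \emph{admissible} if $\pi\in\mathcal C$ and $X(\cdot)\geqslant0$. Taking infima over admissible portfolios, with $\inf\emptyset=\infty$, we define
\[
V(d)=\inf\{\Var X(T):\ \E X(T)=d\},\qquad J(\mu)=\inf\E(\mu-X(T))^2 .
\]

By the standard estimates for linear backward equations, the $L^2$ norms of $\pi$ and $G^\pi(T)$ are equivalent. Hence $\{G^\pi(T):\pi\in\mathcal C\}$ is a closed convex cone in $L^2$. Since $X$ is a martingale under the risk-neutral measure, $X(\cdot)\geqslant0$ is equivalent to $X(T)\geqslant0$. So the admissible terminal wealths also form a closed convex set.

Let $\pi^\circ$ minimize $\E(1-G^\pi(T))^2$ over $\mathcal C$. This is the problem with cone constraints alone, studied in \cite{HZ,CS}. Put $Y(t)=1-G^{\pi^\circ}(t)$ and $Y=Y(T)$. The following facts are known; the positivity goes back to Delbaen and Schachermayer \cite{DS}.

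\begin{lemma}\label{lem:Y}
We have $Y>0$, and $\E[YG^\pi(T)]\leqslant0$ for all $\pi\in\mathcal C$. For every stopping time $\tau\leqslant T$,
\begin{equation}\label{eq:orth}
\E[Y(Y-Y(\tau))\mid\F_\tau]=0.
\end{equation}
\end{lemma}
\begin{proof}
The projection inequality reads $\E[YG^{\pi-\pi^\circ}(T)]\leqslant0$ for $\pi\in\mathcal C$. Applying it to $\pi^\circ+\pi$ gives the stated inequality. Applying it to $\pi^\circ(1\pm\one_A\one_{(\tau,T]})$ with $A\in\F_\tau$ gives \eqref{eq:orth}.

By \eqref{eq:orth} and the Cauchy--Schwarz inequality, $\E[Y^2|\F_\tau]\leqslant Y(\tau)^2$. So $Y=0$ on the event that $Y(\cdot)$ reaches zero, and therefore $Y\geqslant0$. Let $\tau_n=\inf\{t:Y(t)\leqslant1/n\}\wedge T$. The process $Y(\cdot)$ is a risk-neutral martingale and $\sigma^{-1}B$ is bounded. H\"older's inequality therefore gives a constant $c$ with
\[
Y(\tau_n)\leqslant c\,\E[Y^2|\F_{\tau_n}]^{1/2}\,\BP(Y>0|\F_{\tau_n})^{1/4}.
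\]
Thus $\BP(Y>0|\F_{\tau_n})\geqslant c^{-4}$. Since $\{Y=0\}=\bigcap_n\{\tau_n<T\}$, martingale convergence yields $\one_{\{Y>0\}}\geqslant c^{-4}$.
\end{proof}

By \eqref{eq:orth}, $\ell:=\E Y=\E Y^2\in(0,1]$. If $\ell=1$, then $Y=1$ and no target above $x_0$ is feasible. We assume from now on that $\ell<1$.

\begin{defi}
The pricing kernel of the market is $\phi=Y/\ell$. The kernel law $\rho\in\mathcal L$ is the law of $1/Y$ under the probability $d\BR=\ell^{-1}Y^2d\BP$.
\end{defi}

The measure $\rho$ and the law of $\phi$ under $\BP$ determine each other, and $1/\ell=\E\phi^2=\int s^2\rho(ds)$. The frontier under cone constraints alone is $(d-x_0)^2/\Var\phi$, and it is attained by multiples of $\pi^\circ$. The recipe of Li and Xu leads to
\[
\widehat V_\rho(d)=\inf\{\Var Z:\ \E Z=d\},\qquad \widehat J_\rho(\mu)=\inf\E(\mu-Z)^2,
\]
where $Z\in L^2$ ranges over the payoffs with $Z\geqslant0$ and $\E[\phi Z]\leqslant x_0$. This is the static problem of \cite{BJPZ}, because for $d>x_0$ any slack in the budget can be removed by mixing $Z$ with the constant $d$.

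For deterministic coefficients, let $\widehat\theta(t)$ be the projection of $\sigma(t)^{-1}B(t)$ onto $\{\sigma(t)'z:C(t)'z\geqslant0\}$, and let $K=\int_0^T|\widehat\theta|^2dt$. Then $\phi=\exp(-\int_0^T\widehat\theta'dW-K/2)$, $\ell=e^{-K}$ and $\rho=\LN_K$. The main theorem of \cite{LX} says that $V=\widehat V_\rho$ in this case.

\begin{lemma}\label{lem:lagrange}
For $d>x_0$, $V(d)=\sup_{\mu>x_0}\{J(\mu)-(\mu-d)^2\}$. The same relation holds between $\widehat V_\rho$ and $\widehat J_\rho$.
\end{lemma}
\begin{proof}
In both cases the feasible payoffs form a closed convex subset of $L^2$ containing $x_0$. Hence $d\mapsto V(d)+d^2$ is proper, convex and lower semicontinuous on $\mathbb R$. Its conjugate at $2\mu$ is $\mu^2-J(\mu)$, so biconjugation gives the formula with $\mu\in\mathbb R$. For $\mu\leqslant x_0$ the expression in braces is negative, because $J(\mu)\leqslant(\mu-x_0)^2$. These values can be dropped.
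\end{proof}

\section{An Upper Frontier}
\noindent
Fix $\rho\in\mathcal L$, and let $s_*<1$ be the infimum of its support. For $0\leqslant u\leqslant1\leqslant\beta$, put
\begin{equation}\label{eq:F}
F_\rho(u,\beta)=\int\big((s-u)(s-\beta)\big)^+\rho(ds)
=\int\big[(u-s)^+(\beta-s)+(s-\beta)^+(s-u)\big]\rho(ds),
\end{equation}
and $w(u)=\inf_{\beta\geqslant1}F_\rho(u,\beta)$. Let $v$ be the greatest convex minorant of $w$ on $[0,1]$, and let $\psi$ be its right derivative. For $0<k<1$, define
\begin{equation}\label{eq:Phi}
\Phi_\rho(k)=\inf_\nu\iint w(u\wedge u')\,\nu(du)\,\nu(du'),
\end{equation}
where $\nu$ ranges over the probability measures on $[0,1]$ with mean $k$.

\begin{lemma}\label{lem:w}
\begin{enumerate}
\item[(a)] The function $w$ is continuous, vanishes on $[0,s_*]$, and $w(1)=1/\ell-1$. If $\rho_n\to\rho$ in $\mathcal L$, then $\Phi_{\rho_n}\to\Phi_\rho$ uniformly.
\item[(b)] The number $\kappa:=\psi(1-)=\sup_{u<1}\frac{w(1)-w(u)}{1-u}$ is finite.
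\item[(c)] The infimum in \eqref{eq:Phi} is attained, and
\begin{equation}\label{eq:Phi2}
\Phi_\rho(k)=\min\Big\{\int_0^1a^2\psi\,du:\ 0\leqslant a\leqslant1,\ \int_0^1a\,du=k\Big\}.
\end{equation}
If $k\leqslant s_*$, then $\Phi_\rho(k)=0$ and $\nu=\delta_k$ is optimal. If $k>s_*$, the minimizers are given by
\begin{equation}\label{eq:a}
\nu((u,1])=a(u)=\min\{1,\lambda/\psi(u)\},\qquad 0\leqslant u<1,
\end{equation}
where $\lambda/0=\infty$ and $\lambda\in(0,\kappa)$ is chosen so that $\int_0^1a\,du=k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $u\leqslant s_*$, then $F_\rho(u,\beta)\to0$ as $\beta\to\infty$. Also $F_\rho(1,\beta)\geqslant\int(s-1)(s-\beta)\rho(ds)=1/\ell-1$, with equality at $\beta=1$.

Let $\rho_n\to\rho$ and $u_n\to u$, and let $w_n$ correspond to $\rho_n$. Since $F$ is jointly continuous, $\limsup w_n(u_n)\leqslant w(u)$. Choose $\beta_n$ that attains $w_n(u_n)$ within $1/n$. Along a subsequence on which $\beta_n$ converges, $\liminf w_n(u_n)\geqslant w(u)$. Along a subsequence on which $\beta_n\to\infty$, we apply
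\begin{equation}\label{eq:coercive}
F_\rho(u,\beta)\geqslant(\beta-1)\int(u-s)^+\rho(ds)
\end{equation}
to $(\rho_n,u_n,\beta_n)$ and find $u\leqslant s_*$, so that $w(u)=0$. Hence $w_n(u_n)\to w(u)$. It follows that $w$ is continuous and $w_n\to w$ uniformly, which proves (a).

(b) As $w$ is continuous, $v=w$ at $0$ and $1$, and $v$ is affine on each interval on which $v<w$. A line through $(1,w(1))$ lies below $w$ if and only if it lies below $v$, so the two expressions for $\kappa$ agree. Fix $u_0\in(s_*,1)$. By \eqref{eq:coercive}, for $u\geqslant u_0$ the infimum defining $w(u)$ can be restricted to a fixed bounded interval. Thus $w$ is Lipschitz on $[u_0,1]$, and $\kappa<\infty$.

(c) The case $k\leqslant s_*$ is clear. Let $k>s_*$. Since $\int((u-s)^+)^2\rho(ds)$ is a convex minorant of $w$, we have $\psi>0$ on $(s_*,1)$. So $\int_0^1\min\{1,\lambda/\psi\}du$ increases continuously from $s_*$ to $1$ as $\lambda$ runs through $(0,\kappa]$, and the required $\lambda$ exists. The function \eqref{eq:a} minimizes $a^2\psi-2\lambda a$ pointwise over $[0,1]$, so it solves the problem in \eqref{eq:Phi2}. For any $\nu$ with mean $k$ and tail function $a$, we have $\int_0^1a\,du=k$ and
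\[
\iint w(u\wedge u')\,d\nu\,d\nu\geqslant\iint v(u\wedge u')\,d\nu\,d\nu=\int_0^1a^2\psi\,du .
\]
The function \eqref{eq:a} is nonincreasing, and it is constant on each interval on which $v<w$. Its measure $\nu$ is therefore carried by $\{v=w\}$, and equality holds.
\end{proof}

For $\mu>x_0$ and $d>x_0$, we now set $k=1-x_0/\mu$ and
\[
\overline J_\rho(\mu)=\ell\mu^2\big(k^2+\Phi_\rho(k)\big),\qquad
\overline V_\rho(d)=\sup_{\mu>x_0}\big\{\overline J_\rho(\mu)-(\mu-d)^2\big\}.
\]

\begin{thm}\label{thm:upper}
In every market with kernel law $\rho$, we have $\widehat J_\rho\leqslant J\leqslant\overline J_\rho$ and $\widehat V_\rho\leqslant V\leqslant\overline V_\rho$ on $(x_0,\infty)$. More precisely, let $\nu$ be optimal in \eqref{eq:Phi} and let $\tau_u=\inf\{t\leqslant T:uY(t)\geqslant1\}$. Then
\begin{equation}\label{eq:policy}
\pi(t)=\mu\,\pi^\circ(t)\int u\,\one_{\{t<\tau_u\}}\,\nu(du)
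\end{equation}
is admissible and satisfies $\E(\mu-X(T))^2\leqslant\overline J_\rho(\mu)$.
\end{thm}
\begin{proof}
By Lemma \ref{lem:Y}, admissible terminal wealths satisfy $\E[\phi X(T)]\leqslant x_0$. This gives the lower bounds.

The portfolio \eqref{eq:policy} is a bounded nonnegative multiple of $\pi^\circ$, so it lies in $\mathcal C$. Since $\mu(1-k)=x_0$, its wealth is
\begin{equation}\label{eq:wealth}
X(t)=\mu\int\big(1-uY(t\wedge\tau_u)\big)\,\nu(du)\geqslant0 .
\end{equation}
Put $D_u=(1-uY)\one_{\{\tau_u\leqslant T\}}$. Then $\mu-X(T)=\mu\big(kY+\int D_u\,\nu(du)\big)$. On $\{\tau_u\leqslant T\}$ we have $uY(\tau_u)=1$, so \eqref{eq:orth} gives $\E[YD_u]=0$. If $u\leqslant u'$, then $\tau_{u'}\leqslant\tau_u$. Hence, for every $\beta\geqslant1$,
\[
\E[D_uD_{u'}]=\E[D_u(1-u'Y)]=\E[D_u(1-\beta Y)]\leqslant\E\big((1-uY)(1-\beta Y)\big)^+=\ell F_\rho(u,\beta).
\]
Thus $\E[D_uD_{u'}]\leqslant\ell\,w(u\wedge u')$. Expanding the square gives $\E(\mu-X(T))^2\leqslant\overline J_\rho(\mu)$. The bound on $V$ follows from Lemma \ref{lem:lagrange}.
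\end{proof}

\begin{remark}
By \eqref{eq:wealth}, the investor divides the capital among accounts indexed by $u$. Each account follows a policy that is efficient under the cone constraints alone, and it is closed when its value reaches zero. The division depends on the market only through $\rho$.
\end{remark}

\section{Extremal Markets}\label{sec:sharp}
\noindent
We first work with a finitely supported law, and then pass to Brownian markets.

\subsection{Decomposition into Staircases}
\begin{defi}
A staircase is a finite random walk given by points $1=s_0>s_1>\dots>s_n>0$ and $\beta_1,\dots,\beta_n>1$. It starts at $1$. Its $i$-th move is a mean-zero jump from $s_{i-1}$ to either $s_i$ or $\beta_i$. The walk stops at each $\beta_i$ and at $s_n$. On arrival at $s_i$ with $0<i<n$, an independent biased coin decides whether it stops or makes the next move.
\end{defi}

Let $p_i>0$ be the probability that the $i$-th move is made, and let $p_i'$ be the probability of arriving at $s_i$. Then $p_1=1$, and the mean-zero condition reads
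\begin{equation}\label{eq:gamma}
\gamma_i:=p_i(\beta_i-s_{i-1})=p_i'(\beta_i-s_i).
\end{equation}
The next lemma is the main step of the paper.

\begin{lemma}\label{lem:decomp}
Every finitely supported $\rho\in\mathcal L$ is a finite mixture of laws $\eta$, each carrying a number $c\geqslant0$, with the following properties. The average of $c$ over the mixture is one. Either $\eta=\delta_1$ and $c=0$, or $\eta$ is the terminal law of a staircase such that
\[
c\,\psi=\gamma_i\ \text{ on }(s_i,s_{i-1}),\quad i=1,\dots,n,\qquad \psi=0\ \text{ on }(0,s_n).
\]
Here $\psi$ is the function attached to $\rho$.
\end{lemma}
\begin{proof}
For a signed measure $\eta$ on the support of $\rho$, put
\[
c(\eta)=\frac1{v(1)}\int(s-1)^2\eta(ds),\qquad \Gamma_\eta(u,\beta)=F_\eta(u,\beta)-c(\eta)v(u).
\]
Both are linear in $\eta$. Let $\mathcal P$ be the set of mean-one probability measures on the support of $\rho$ with $\Gamma_\eta\geqslant0$ on $[0,1]\times[1,\infty)$. This set is compact, convex and finite-dimensional. It contains $\rho$, and $c(\rho)=1$. So $\rho$ is a mixture, with positive weights, of finitely many extreme points of $\mathcal P$, and $c$ averages to one.

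Let $\eta\neq\delta_1$ be one of these points, and write $c=c(\eta)>0$. Since $\Gamma_{\delta_1}=0$, extremality implies that $\eta$ has no atom at $1$. Its support is thus the union of $A^-=\{s_n<\dots<s_1\}\subset(0,1)$ and $A^+\subset(1,\infty)$. Put $s_0=1$. Call a pair $(u,\beta)\in A^-\times A^+$ \emph{tight} if $\Gamma_\eta(u,\beta)=0$.

\emph{Step 1: there are at least $|A^-|+|A^+|-1$ tight pairs.} We have $F_\eta(s_n,\max A^+)=0$, and hence $v=0$ on $[0,s_n]$. Consequently $\Gamma_\chi(s_n,\max A^+)=0$ for every signed measure $\chi$ on $A^-\cup A^+$. So this pair is tight and imposes no condition on $\chi$. If the claim failed, a dimension count would give a nonzero $\chi$ on $A^-\cup A^+$ with zero mass, zero first moment, and $\Gamma_\chi=0$ at all tight pairs. For small $\varepsilon$, both $\tilde\eta=\eta\pm\varepsilon\chi$ would be mean-one probability measures with $\Gamma_{\tilde\eta}\geqslant0$ on $A^-\times A^+$.

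This inequality extends to $[0,1]\times[1,\infty)$. Indeed, it holds automatically for $u=1$ and for $u\leqslant s_n$. On each $[s_i,s_{i-1}]$ the function $F_{\tilde\eta}(\cdot,\beta)$ is affine, so $\Gamma_{\tilde\eta}(\cdot,\beta)$ is concave. Finally, $F_{\tilde\eta}(u,\cdot)$ attains its minimum on $A^+$: it is piecewise affine with breakpoints in $A^+$, it is nondecreasing beyond $\max A^+$, and its slope before $\min A^+$ is
\[
\int(u-s)^+d\tilde\eta-\int_{s>1}(s-u)\,d\tilde\eta\leqslant\int(1-s)\,d\tilde\eta=0.
\]
Thus $\eta\pm\varepsilon\chi\in\mathcal P$, which contradicts extremality.

\emph{Step 2: the tight pairs form a path.} Take $u<u'$ in $A^-$ and $\beta<\beta'$ in $A^+$. By \eqref{eq:F},
\[
\Gamma_\eta(u,\beta)+\Gamma_\eta(u',\beta')-\Gamma_\eta(u,\beta')-\Gamma_\eta(u',\beta)
=\int_u^{u'}\!\!\int_\beta^{\beta'}\eta\big([x,y]^c\big)\,dy\,dx>0 .
\]
So $(u,\beta)$ and $(u',\beta')$ are not both tight, and the tight pairs can be listed with $u$ nonincreasing and $\beta$ nondecreasing. By Step 1 they form a nearest-neighbour path in $A^-\times A^+$ from $(s_1,\min A^+)$ to $(s_n,\max A^+)$. Also $\Gamma_\eta(1,\min A^+)=0$, since $\eta$ has no mass in $(1,\min A^+)$. Hence there are $\beta_1,\dots,\beta_n\in A^+$ with
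\begin{equation}\label{eq:tight}
\Gamma_\eta(s_{i-1},\beta_i)=\Gamma_\eta(s_i,\beta_i)=0 .
\end{equation}

\emph{Step 3: $v$ is affine on $[s_i,s_{i-1}]$.} This is clear if $v<w$ throughout the interior. Otherwise $\Gamma_\rho(u,\beta)=0$ for an interior point $u$ and some $\beta$. Since $\eta$ has positive weight in $\rho$, also $\Gamma_\eta(u,\beta)=0$. The nonnegative concave function $\Gamma_\eta(\cdot,\beta)$ then vanishes on the whole interval, so $cv=F_\eta(\cdot,\beta)$ is affine there. By \eqref{eq:tight}, the slope of $F_\eta(\cdot,\beta_i)$ on $(s_i,s_{i-1})$ is therefore $c\psi$.

\emph{Step 4: $\eta$ comes from a staircase.} By \eqref{eq:tight}, $\beta_i$ minimizes $F_\eta(u,\cdot)$ for $u=s_{i-1}$ and for $u=s_i$. For both values of $u$, the one-sided derivatives give
\[
\int_{s>\beta_i}(s-u)\,d\eta\leqslant\int_{s\leqslant s_i}(u-s)\,d\eta\leqslant\int_{s\geqslant\beta_i}(s-u)\,d\eta .
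\]
Restrict $\eta$ to $(0,s_i]\cup(\beta_i,\infty)$ and add a part of its atom at $\beta_i$. By the last display, we obtain in this way a measure $\eta_i$ with barycentre $s_{i-1}$ and a measure $\eta_i'$ with barycentre $s_i$. Let $p_i$ and $p_i'$ be their masses. The integral of $\beta_i-s$ is the same for both measures, and by \eqref{eq:F} it equals the slope of $F_\eta(\cdot,\beta_i)$ on $(s_i,s_{i-1})$. This is \eqref{eq:gamma} with $\gamma_i=c\psi$.

The barycentre conditions force $\eta_1=\eta$ and $\eta_n'=\eta(\{s_n\})\delta_{s_n}$. For $i<n$, the measures $\eta_i'$ and $\eta_{i+1}$ agree below $s_i$ and both have barycentre $s_i$. Their parts above $s_i$ are upper tails of $\eta$, so these parts coincide. Hence $\eta_i'-\eta_{i+1}=\eta(\{s_i\})\delta_{s_i}$, and $p_{i+1}<p_i'$. Telescoping, with $p_{n+1}=0$, gives
\[
\eta=\sum_{i=1}^n\big[(p_i-p_i')\delta_{\beta_i}+(p_i'-p_{i+1})\delta_{s_i}\big],
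\]
which is the terminal law of the staircase with these parameters.
\end{proof}

\subsection{A Dual Certificate}
\noindent
Let $\xi_1,\dots,\xi_M$ be independent standard normal variables under a probability $\BR$, with $M$ even. For a square-integrable function $f$ of these variables, put
\[
\Delta_jf=\E_{\BR}[f|\xi_1,\dots,\xi_j]-\E_{\BR}[f|\xi_1,\dots,\xi_{j-1}].
\]
We say that $f$ is of \emph{type $+$} if $\Delta_jf$ vanishes for odd $j$ and is nondecreasing in $\xi_j$ for even $j$. We say that $g$ is of \emph{type $-$} if $\Delta_jg$ vanishes for even $j$ and is nonincreasing in $\xi_j$ for odd $j$. Define
\[
\mathcal D_k(f,g)=\E_{\BR}\big[2kg-g^2+((g-f)^+)^2\big].
\]

\begin{lemma}\label{lem:cert}
Let $\rho\in\mathcal L$ be finitely supported. For some $M$, there are a function $f$ of type $+$ with law $\rho$ and uniformly bounded functions $g^k$, $0<k<1$, of type $-$ such that $\mathcal D_k(f,g^k)=k^2+\Phi_\rho(k)$.
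\end{lemma}
\begin{proof}
Use $\xi_1$ to select a component in Lemma \ref{lem:decomp}, in such a way that $c$ is nonincreasing in $\xi_1$. Use $\xi_{2i}$ for the $i$-th move, with large values leading to $\beta_i$. Use $\xi_{2i+1}$ for the coin at $s_i$, with large values stopping the walk. The final position $f$ is of type $+$ and has law $\rho$.

If $k\leqslant s_*$, take $g^k=k$. Otherwise take $a$ and $\lambda$ from \eqref{eq:a}, and put $z(u)=\int_0^ua(x)\,dx$. Then $z(u)\leqslant u$ and $z(1)=k$. In each staircase, $a$ equals a constant $a_i$ on $(s_i,s_{i-1})$. Let $\zeta$ be $k$ plus the sum, over the moves made, of $a_i$ times the $i$-th jump. Given the component, $\zeta$ has mean $k$ and variance $\sum_ia_i^2\gamma_i(s_{i-1}-s_i)=c\,\Phi_\rho(k)$. Hence
\begin{equation}\label{eq:zeta}
\E_{\BR}\zeta^2=k^2+\Phi_\rho(k).
\end{equation}

We define $g=g^k$ as the final value of the following martingale. It starts at $k+\lambda$ and moves to $g_1=k+c\lambda$ when the component is selected. It does not change during the moves of the walk. At the coin at $s_i$, it passes from $g_i$ to $z(s_i)$ if the walk stops, and to $g_{i+1}$ otherwise. Writing $\Lambda_i=p_i(g_i-z(s_{i-1}))$, the martingale property determines $g_{i+1}$ through
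\[
\Lambda_{i+1}=p_i'(g_i-z(s_i)).
\]
We use this formula also to define $\Lambda_{n+1}$. By \eqref{eq:gamma},
\[
\Lambda_1=c\lambda,\qquad \Lambda_{i+1}-a_i\gamma_i=\frac{p_i'}{p_i}(\Lambda_i-a_i\gamma_i).
\]
Since $\psi$ is nondecreasing, $a_i\gamma_i=\min\{\gamma_i,c\lambda\}$ is nonincreasing in $i$. The indices with $a_i<1$ form an initial segment, on which $a_i\gamma_i=c\lambda$. By induction, $\Lambda_i\geqslant a_i\gamma_i$ for all $i\leqslant n$, with equality if $a_i<1$, and $\Lambda_{n+1}\geqslant0$. In particular $g_{i+1}\geqslant z(s_i)$, so $g$ is of type $-$. Its values are fixed linear combinations of $k$, $\lambda$ and the $z(s_i)$, so they are bounded uniformly in $k$.

We check that $\zeta=f\wedge g$. If the walk stops at $\beta_i$ on its $i$-th move, then
\[
g-\zeta=\frac{\Lambda_i-a_i\gamma_i}{p_i},\qquad f-\zeta=s_{i-1}-z(s_{i-1})+(1-a_i)(\beta_i-s_{i-1}).
\]
Both are nonnegative. The first vanishes if $a_i<1$. The second vanishes if $a_i=1$, because then $a=1$ on $(0,s_{i-1})$. If the walk stops at $s_i$ with $i<n$, then $\zeta=g=z(s_i)\leqslant f$. If it stops at $s_n$, then $\zeta=z(s_n)=s_n=f\leqslant g$, since $\Lambda_{n+1}\geqslant0$. On the component $\delta_1$ we have $\zeta=g=k<f$.

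Hence $(g-f)^+=g-\zeta$. The martingales ending in $g$ and $\zeta$ move at different steps, so $\E_{\BR}[g\zeta]=k\,\E_{\BR}g$. Therefore $\mathcal D_k(f,g)=\E_{\BR}\zeta^2$, and \eqref{eq:zeta} completes the proof.
\end{proof}

\subsection{Construction of the Markets}
\begin{lemma}\label{lem:market}
Let $f>0$ be nonconstant and of type $+$, with $\E_{\BR}f=1$ and $\log f$ Lipschitz on $\mathbb R^M$. There is a market with one stock, $\sigma=1$, bounded drift and the constraint $\pi\geqslant0$, with the following properties.
\begin{enumerate}
\item[(a)] Its kernel law is the law of $f$. The portfolio $\pi^\circ$ is optimal also without the constraint, and $\phi$ is the density of the risk-neutral measure.
\item[(b)] For $\mu>x_0$, $k=1-x_0/\mu$ and every bounded $g$ of type $-$, we have $J(\mu)\geqslant\ell\mu^2\mathcal D_k(f,g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\widetilde W$ be a Brownian motion under $\BR$, with augmented filtration $\{\F_t\}$. Divide $[0,T]$ into $M$ equal periods, and let $\xi_j$ be the normalized increment of $\widetilde W$ over the $j$-th period. For $q=1,2$ write
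\[
S_q(t)=\E_{\BR}[f^q|\F_t],\qquad dS_q=S_q\alpha_q\,d\widetilde W .
\]
Within each period, $\log S_q(t)$ is a smooth, uniformly Lipschitz function of $\widetilde W(t)$, with the earlier $\xi_j$ as parameters. So $\alpha_1$ and $\alpha_2$ are bounded. Since $f$ is of type $+$, we have $\alpha_1=0$ in odd periods and $\alpha_1\geqslant0$ in even periods. Define
\[
\ell=1/S_2(0),\qquad d\BP=\ell f^2d\BR,\qquad W=\widetilde W-\int_0^\cdot\alpha_2\,dt,\qquad B=\alpha_2-\alpha_1 .
\]
By Girsanov's theorem, $W$ is a Brownian motion under $\BP$. Period by period, $\widetilde W$ is recovered from $W$ by solving an integral equation with a bounded, locally Lipschitz coefficient. So $W$ generates $\{\F_t\}$, and we have a market.

(a) We have $B\,dt+dW=d\widetilde W-\alpha_1dt$. For any $\pi\in L^2_{\F}$, of either sign, It\^o's formula gives
\begin{equation}\label{eq:SG}
d(S_1G^\pi)=S_1(\pi+\alpha_1G^\pi)\,d\widetilde W .
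\end{equation}
This is a square-integrable $\BR$-martingale, because $S_1^2\leqslant S_2$ and $\ell S_2$ is the density process of $\BP$. It\^o's formula also gives $1/S_1=1-G^{\pi^\circ}$ for $\pi^\circ=\alpha_1/S_1\geqslant0$. This portfolio is square-integrable since $\alpha_1$ and $B$ are bounded. By \eqref{eq:SG}, $\E[G^\pi(T)/f]=\ell\,\E_{\BR}[fG^\pi(T)]=0$ for all $\pi$. Hence $\pi^\circ$ is optimal with and without the constraint, $Y=1/f$, and $d\BR=\ell^{-1}Y^2d\BP$. The kernel $\phi$ has mean one and is orthogonal to all gains of a complete market, so it is the risk-neutral density.

(b) Let $\pi\geqslant0$ be admissible, and put $\zeta(t)=S_1(t)(1-X(t)/\mu)$. This is a square-integrable $\BR$-martingale with $\zeta(0)=k$ and $\zeta(T)\leqslant f$. By \eqref{eq:SG}, its integrand in odd periods is $-S_1\pi/\mu\leqslant0$. The integrand of $\E_{\BR}[g|\F_t]$ is nonpositive in odd periods and zero in even periods. Hence $\E_{\BR}[g\zeta(T)]\geqslant k\,\E_{\BR}g$, and
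\[
\frac{\E(\mu-X(T))^2}{\ell\mu^2}=\E_{\BR}\zeta(T)^2=\E_{\BR}\big[2g\zeta(T)-g^2+(g-\zeta(T))^2\big]\geqslant\mathcal D_k(f,g).\qedhere
\]
\end{proof}

\begin{remark}
In odd periods the Markowitz investor holds no stock. An investor who must stay solvent would like to move wealth into the states in which the staircase continues. These are states in which the stock has fallen, so the required hedge is a short sale.
\end{remark}

To match a lognormal law exactly, we use the existence theorem for Bass martingales on the line \cite[Theorem 3.1]{BBHK}. Let $\eta\preceq\rho$ have finite second moments, and suppose that the set of $x$ with $\int(s-x)^+d\eta<\int(s-x)^+d\rho$ is an interval carrying $\eta$. The theorem provides a nondecreasing function $h$ and a random variable $U$ such that, with $\xi$ an independent standard normal variable,
\begin{equation}\label{eq:bass}
h(U+\xi)\sim\rho,\qquad \E[h(U+\xi)|U]\sim\eta .
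\end{equation}
We can now prove the main theorem.

\begin{thm}\label{thm:sharp}
Let $\rho\in\mathcal L$. There is a sequence of markets, each with one stock, unit volatility, bounded drift and no-shorting, whose kernel laws $\rho_n$ and value functions $J_n$, $V_n$ satisfy the following.
\begin{enumerate}
\item[(i)] $\rho_n\to\rho$ in $\mathcal L$. If $\rho=\LN_K$, then $\rho_n=\rho$ for every $n$.
\item[(ii)] In each market, the frontier under no-shorting alone is the unconstrained frontier, and the frontier under bankruptcy prohibition alone is $\widehat V_{\rho_n}$.
\item[(iii)] $J_n(\mu)\to\overline J_\rho(\mu)$ for every $\mu>x_0$, and $\liminf_nV_n(d)\geqslant\overline V_\rho(d)$ for every $d>x_0$.
\end{enumerate}
\end{thm}
\begin{proof}
Conditioning on refining finite partitions gives finitely supported laws $\rho_n^0\preceq\rho$ in $\mathcal L$ with $\rho_n^0\to\rho$. Let $f_n^0$ and $g_n^k$ be given by Lemma \ref{lem:cert} for $\rho_n^0$. With $P_t$ the Ornstein--Uhlenbeck semigroup, put
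\[
f_n=1+(1-\varepsilon_n)(P_{\varepsilon_n}f_n^0-1),\qquad 0<\varepsilon_n<1 .
\]
The semigroup commutes with each $\Delta_j$ and preserves monotonicity in each variable, so $f_n$ is of type $+$. It has mean one, is Lipschitz, and takes values in a compact subset of $(0,\infty)$. Since the $g_n^k$ are bounded uniformly in $k$, we can take $\varepsilon_n$ so small that $f_n$ is nonconstant, $\|f_n-f_n^0\|_2\leqslant1/n$, and
\begin{equation}\label{eq:approx}
\mathcal D_k(f_n,g_n^k)\geqslant k^2+\Phi_{\rho_n^0}(k)-1/n\qquad\text{for all }k .
\end{equation}

Apply Lemma \ref{lem:market} to $f_n$. Part (a) gives $\rho_n\to\rho$ and (ii). Part (b), \eqref{eq:approx} and Lemma \ref{lem:w}(a) give $\liminf J_n\geqslant\overline J_\rho$. Theorem \ref{thm:upper} gives $J_n\leqslant\overline J_{\rho_n}\to\overline J_\rho$. The claim on $V_n$ follows from Lemma \ref{lem:lagrange}.

Now let $\rho=\LN_K$. We modify $f_n$ before applying Lemma \ref{lem:market}. Let $\eta$ be its law. The law of $P_{\varepsilon_n}f_n^0$ precedes $\rho$ in convex order. Hence $\eta\preceq\rho$, and for every $x>0$,
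\[
\int(s-x)^+d\eta\leqslant(1-\varepsilon_n)\int(s-x)^+d\rho+\varepsilon_n(1-x)^+<\int(s-x)^+d\rho .
\]
So \eqref{eq:bass} applies. The function $h$ is the increasing transport of the law of $U+\xi$ to $\LN_K$, that is,
\[
\log h(x)=\sqrt K\,N^{-1}\big(\E N(x-U)\big)-K/2 .
\]
Since $N'\circ N^{-1}$ is concave, Jensen's inequality gives $0<(\log h)'\leqslant\sqrt K$. Consequently $\bar h(x)=\E h(x+\xi)$ is an increasing diffeomorphism of $\mathbb R$ onto $(0,\infty)$, and $\bar h^{-1}(f_n)$ has the law of $U$. Add two coordinates and set
\[
\tilde f_n=h\big(\bar h^{-1}(f_n)+\xi_{M+2}\big).
\]
Then $\tilde f_n$ has law $\LN_K$, $\log\tilde f_n$ is Lipschitz, and $\E_{\BR}[\tilde f_n|\xi_1,\dots,\xi_{M+1}]=f_n$. In particular $\tilde f_n$ is of type $+$. By Jensen's inequality, $\mathcal D_k(\tilde f_n,g_n^k)\geqslant\mathcal D_k(f_n,g_n^k)$. The preceding paragraph now applies to $\tilde f_n$.
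\end{proof}

\section{Special Cases}
\subsection{Large Targets}
\noindent
With deterministic coefficients, every target has a finite variance given by the kernel law. For the upper frontier this is never so.

\begin{prop}\label{prop:critical}
Let $\rho\in\mathcal L$ and $d^*=\ell(1+\kappa)x_0$. Then $\overline V_\rho(d)<\infty$ for $x_0<d<d^*$, and $\overline V_\rho(d)=\infty$ for $d>d^*$.
\end{prop}
\begin{proof}
Put $y=1-k=x_0/\mu$, and recall that $\ell(1+v(1))=1$. From $a^2\geqslant1-2(1-a)$, $\psi\leqslant\kappa$ and \eqref{eq:Phi2}, we get $\Phi_\rho(k)\geqslant v(1)-2\kappa y$. Also $k^2\geqslant1-2y$. Therefore
\[
\overline J_\rho(\mu)-(\mu-d)^2\geqslant2\mu(d-d^*)-d^2,
\]
which is unbounded if $d>d^*$.

If $d<d^*$, choose $u<1$ such that $\kappa_u=(v(1)-v(u))/(1-u)$ satisfies $\ell(1+\kappa_u)x_0>d$. For $y\leqslant1-u$, take $a=1-\frac y{1-u}\one_{(u,1)}$ in \eqref{eq:Phi2}. This gives
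\[
\overline J_\rho(\mu)-(\mu-d)^2\leqslant2\mu\big(d-\ell(1+\kappa_u)x_0\big)+\ell x_0^2\Big(1+\frac{\kappa_u}{1-u}\Big),
\]
which is bounded above. The remaining values of $\mu$ are bounded, and $\overline J_\rho(\mu)\leqslant\mu^2$.
\end{proof}

\subsection{Lognormal Kernels}
\begin{prop}\label{prop:LN}
Let $\rho=\LN_K$. Then $\widehat V_\rho(d)<\overline V_\rho(d)$ for every $d>x_0$, and
\[
1<\frac{d^*}{x_0}\leqslant e^{-K}N\Big(\frac{\sqrt K}2\Big)+N\Big(\frac{3\sqrt K}2\Big)<\frac54 .
\]
\end{prop}
\begin{proof}
Consider a Black--Scholes market with this kernel law, in which $Y(\cdot)$ is a geometric Brownian motion. The unique minimizer for $\widehat J_\rho(\mu)$ has the form $Z=(\mu-\gamma\phi)^+$. The event $\{\max_tY(t)\geqslant1/k,\ Y<\varepsilon\}$ has positive probability for every $\varepsilon>0$. On it, $\mu-Z\leqslant\gamma\varepsilon/\ell$, whereas \eqref{eq:wealth} gives $\mu-X(T)\geqslant\mu\,\nu([k,1])>0$. So $X(T)\neq Z$, and $\widehat J_\rho(\mu)<\overline J_\rho(\mu)$. Since $\widehat V_\rho$ is finite near $d$, its supremum in Lemma \ref{lem:lagrange} is attained. The first claim follows.

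Let $S\sim\LN_K$. As $u\downarrow0$,
\[
w(u)\leqslant F_\rho(u,1/u)\leqslant\rho((0,u))+\E[S^2\one_{\{S>1/u\}}]=o(u).
\]
Hence $\kappa>w(1)$, that is, $d^*>x_0$.

Put $b=\max\{S,1/S\}$. Given $b$, the law of $S$ is $\eta=\frac b{b+1}\delta_{1/b}+\frac1{b+1}\delta_b$, which has mean one and variance $(b-1)(1-1/b)$. As in Step 1 of Lemma \ref{lem:decomp}, $F_\eta(u,\cdot)$ is smallest at $\beta=b$, where it equals $(b-1)(u-1/b)^+$. Averaging over $b$,
\[
w(u)\geqslant\E[(b-1)(u-1/b)]=w(1)-(1-u)\E[b-1].
\]
So $1+\kappa\leqslant\E b=N(\sqrt K/2)+e^KN(3\sqrt K/2)$, which is the middle inequality.

Finally, let $Q(y)=e^{-y^2}N(y/2)+N(3y/2)$. Then $Q'(y)=2e^{-y^2}[N'(y/2)-yN(y/2)]$. The bracket is decreasing for $y>0$. It lies in $(0,0.003)$ at $y=0.61$ and is negative at $y=0.62$. Since $Q(0.61)<1.248$, we get $\max Q<1.249$.
\end{proof}

Combining these propositions with Theorems \ref{thm:upper} and \ref{thm:sharp} and the theorem of \cite{LX}, we obtain the exact limits of the Li--Xu formula on its own class of laws.

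\begin{coro}
Fix $K>0$ and $d>x_0$. Over all markets with kernel law $\rho=\LN_K$,
\[
\min V(d)=\widehat V_\rho(d)<\overline V_\rho(d)=\sup V(d).
\]
The supremum is finite for $d<d^*$. It is infinite for $d>d^*$, and in particular for $d\geqslant\frac54x_0$. It is approached, for all $d$ at once, by one-stock markets which have exactly the Black--Scholes frontiers under no constraint, under no-shorting alone, and under bankruptcy prohibition alone.
\end{coro}

\section{Example}
\noindent
This section is a numerical illustration, and no proof depends on it. The no-shorting example in \cite[Section 6]{LX} has unit initial wealth, interest rate $0.03$, $\widehat\theta=(0.3600,0.3695,0.4131)'$ and target $d=1.2$. The multipliers reported there correspond to $T=1$. Thus $x_0=e^{0.03}$, $K\approx0.437$ and $w(1)\approx0.548$. The minimal variance is about $0.052$ under no-shorting alone and about $0.054$ under both constraints. Evaluating \eqref{eq:F} gives the following values.
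\[
\begin{array}{c|ccccc}
u&0.30&0.40&0.45&0.60&0.80\\ \hline
w(u)&0.040&0.098&0.135&0.266&0.441\\
(w(1)-w(u))/(1-u)&0.73&0.75&0.75&0.70&0.53
\end{array}
\]
This gives $\kappa\approx0.75$ and $d^*\approx1.17$, so the target of the example already lies beyond the critical one. With deterministic coefficients, bankruptcy prohibition adds about $2\%$ to the variance. With random coefficients and the same kernel law, it can add an arbitrarily large amount.

\section{Conclusion}
\noindent
With bounded random coefficients, the law of the pricing kernel no longer determines the frontier under mixed constraints. It confines the frontier between the Li--Xu formula and the upper frontier $\overline V$, and the latter cannot be lowered, even with one stock and a lognormal kernel. Two limitations of the construction remain. For laws other than the lognormal ones, we match the kernel law only in the limit. Also, the drifts of the extremal markets are not uniformly bounded, and the sharp upper frontier under a prescribed bound on the market price of risk is not determined here.

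\end{document}
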